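# Estimating extremal dependence from data missing at random: a dichotomy between two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The madogram and the Pickands dependence function can be estimated at rate $\sqrt n$ when maxima are missing completely at random. We determine what is possible when they are only missing at random. The mechanism is unknown, may be non-monotone, need not be smooth, and leaves a row complete with conditional probability at least $p$. In dimension two we construct an estimator that attains the rate $\sqrt n$ uniformly over all extreme value copulas and all such mechanisms, with unknown generalized extreme value margins. In every dimension $d\ge3$ the minimax risk, with known margins, is equivalent to $\log(1/p)/(2\log n)$. This is also the risk when the missing at random assumption is dropped. Moreover, for $d\ge3$ no estimator converges at a polynomial rate at every fixed model.

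MSC2020 subject classifications: 62C20, 62D10, 62G05, 62G32, 62H12.

## 1 Introduction

Records of environmental maxima have gaps, and the gaps may depend on what was recorded. An auxiliary gauge, for instance, may be read mostly when the main gauge reports a large event. The nonparametric theory of extremal dependence with missing data excludes this situation. Building on Segers (2015), Boulin, Di Bernardino, Laloë and Toulemonde (2022) proved a functional central limit theorem for the madogram, in any dimension, for data **M**issing **C**ompletely **A**t **R**andom (**MCAR**). The first problem they leave open is to weaken this assumption, and they point to data **M**issing **A**t **R**andom (**MAR**). We study this problem from the minimax point of view.

Let $\mathbf X=(X_1,\dots,X_d)$ have distribution $F$, continuous margins $F_j$ and an extreme value copula
$$C(\mathbf u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}.$$
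The stable tail dependence function $\ell$ is convex and homogeneous of order one. Its restriction to the unit simplex $\Delta^{d-1}$ is the Pickands function $A$, with values in $[1/d,1]$. The madogram (Naveau et al., 2009; Marcon et al., 2017) carries the same information:
$$\nu(\mathbf w)=\mathbb E\Big[\max_jF_j(X_j)^{1/w_j}-\frac1d\sum_jF_j(X_j)^{1/w_j}\Big]=\frac{A(\mathbf w)}{1+A(\mathbf w)}-\frac1d\sum_j\frac{w_j}{1+w_j}.\tag{1}$$

Under **MAR**, copulas have been estimated within parametric families (Ding and Song, 2016; Hamori et al., 2019). Weighting methods for non-monotone patterns rely on a model for the mechanism (Sun and Tchetgen Tchetgen, 2018). Some restriction is needed: Robins and Ritov (1997) showed that when neither the law nor the mechanism is smooth, even a mean has no uniformly consistent estimator.

Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) leave the **MAR** mechanism unrestricted and obtain Hellinger rates over classes of densities with controlled entropy. These results do not cover the class of extreme value laws, which is neither dominated nor totally bounded in Hellinger distance. Without **MAR**, Ma et al. (2024) showed that a Gaussian mean can be recovered from the tails at a logarithmic rate.

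**Main results.** Suppose that a row is complete with conditional probability at least $p\in(0,1)$. The minimax risk for $A$ in the uniform norm, with known margins, is given below. The first line is standard and the other two are proved in Theorems 1 and 2.

| Mechanism | $d=2$ | $d\ge3$ |
|---|---|---|
| MCAR | $\asymp n^{-1/2}$ | $\asymp n^{-1/2}$ |
| MAR | $\asymp n^{-1/2}$ | $\sim\log(1/p)/(2\log n)$ |
| arbitrary | $\sim\log(1/p)/(2\log n)$ | $\sim\log(1/p)/(2\log n)$ |

The orders are unchanged with unknown generalized extreme value (GEV) margins. In dimension two, max-stability therefore removes the obstruction of Robins and Ritov, with no smoothness assumption on the copula or the mechanism. From dimension three on, assuming **MAR** does not even improve the leading constant. Theorem 3 shows that slow convergence also occurs at fixed models. Hence, for $d\ge3$, the limit theorem of Boulin et al. cannot be extended to all **MAR** mechanisms, whatever the estimator.

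**Notations.** We write $P(f)=\int f\,dP$, $\|\cdot\|_\infty$ for the uniform norm, and $\|\cdot\|_{BL}$ for the uniform norm plus the Lipschitz constant. The vector of ones is $\mathbf 1$, and exponentials of vectors are taken componentwise. Partial derivatives of $\ell$ are written $\ell_j$, $\ell_{jk}$.

Section 2 defines the estimators and states the results. Section 3 discusses their scope. All proofs are in Appendix A.

## 2 Nonparametric estimation of the Pickands function with data missing at random

Let $(\mathbf X_i,\mathbf I_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,\mathbf I)$, where $\mathbf I\in\{0,1\}^d$. We observe $\mathbf I_i$ and those $X_{i,j}$ for which $I_{i,j}=1$. The *mechanism* is the Markov kernel $\mathbb P(\mathbf I=\mathbf m\mid\mathbf X=\mathbf x)$, defined for all $\mathbf x\in\mathbb R^d$. It is unknown and only assumed measurable.

**Assumption A** (positivity). For all $\mathbf x$, $\pi(\mathbf x):=\mathbb P(\mathbf I=\mathbf 1\mid\mathbf X=\mathbf x)\ge p$.

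**Assumption B** (**MAR**). For every $\mathbf m$, $\mathbb P(\mathbf I=\mathbf m\mid\mathbf X=\mathbf x)$ depends only on $(x_j:m_j=1)$.

**Assumption C** (margins). Each $F_j$ is a GEV distribution. Its unknown location, scale and shape $\theta_j=(\mu_j,\tau_j,\xi_j)$ lie in a given compact box $\Theta\subset\mathbb R\times(0,\infty)\times(-1,\infty)$.

We begin with $d=2$. Let $\mathcal G$ be the set of bivariate extreme value laws $G$ with marginal parameters $\vartheta\in\Theta^2$ and an arbitrary Pickands function $A_G$. On $B_G=\{\mathbf x:0<G_j(x_j)<1,\ j=1,2\}$ we use the coordinates
$$y_j=\log\{-\log G_j(x_j)\},\qquad r=\log(e^{y_1}+e^{y_2}),\qquad\omega=y_1-y_2.$$

Let $\Phi$ be the set of continuous functions $\varphi(r,\omega)$ such that $\varphi$ and the weak derivatives $\partial_r\varphi$, $\partial_\omega\varphi$, $\partial_r\partial_\omega\varphi$ are bounded by one. Let $\Phi_L$ consist of those vanishing outside $[-L,L]^2$. Given $G$, we regard $\varphi$ as a function of $\mathbf x$, equal to zero outside $B_G$. We put $Q_j\varphi(x_j)=\mathbb E_G[\varphi\mid X_j=x_j]$, using the continuous version from Lemma 1, and $Q_j\varphi(x_j)=0$ if $G_j(x_j)\in\{0,1\}$.

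**Definition 1.** For $G\in\mathcal G$ and $\varphi\in\Phi$, let
$$m_{G,\varphi}=I_1I_2\,\varphi(\mathbf X)+I_1(1-I_2)Q_1\varphi(X_1)+(1-I_1)I_2\,Q_2\varphi(X_2)+(1-I_1)(1-I_2)G(\varphi).$$
With $L=2+\log n$, let
$$D_n(G)=\sup_{\varphi\in\Phi_L}\Big|G(\varphi)-\frac1n\sum_{i=1}^nm_{G,\varphi}(\mathbf X_i,\mathbf I_i)\Big|.$$
The estimator $(\hat\theta_n,\hat A_n)$ consists of the parameters of a minimiser of $D_n$ over $\mathcal G$.

Each candidate $G$ fills in the gaps, and is then compared with the completed sample. This is a minimum distance form of the self-consistency principle (Turnbull, 1976). It needs neither $p$ nor an estimate of the mechanism.

**Theorem 1.** *Let $d=2$. There is $K=K(p,\Theta)$ such that, for every extreme value copula and under Assumptions A, B and C,*
$$\mathbb E\big[\|\hat A_n-A\|_\infty+|\hat\theta_n-\theta|\big]\le Kn^{-1/2},\qquad n\ge1.$$
*Moreover, there is a universal constant $K_0$ such that, for $\alpha\in(0,1)$, the set*
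$$\mathcal S_n=\big\{G\in\mathcal G:\sqrt nD_n(G)\le K_0+\sqrt{2\log(1/\alpha)}\big\}$$
*contains $F$ with probability at least $1-\alpha$, and*
$$\mathbb E\sup_{G\in\mathcal S_n}\|A_G-A\|_\infty\le K\big\{1+\sqrt{\log(1/\alpha)}\big\}n^{-1/2}.$$

**Remark 1.** On exponential margins, an extreme value law is smooth along rays from the origin and may be arbitrarily rough across rays. For $d=2$, Assumption B forces $\pi$ to be a sum of functions of one coordinate. Averages of such a function along rays vary smoothly from ray to ray, so the roughness of the law and that of the mechanism can be separated. For $d\ge3$, $\pi$ may depend on the ratio of two observed coordinates, which is constant along rays.

In general dimension we use the lower tail of the copula, where a bounded selection factor hardly changes $\log C$. The principle is the one behind the Gaussian result of Ma et al. (2024).

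**Definition 2.** Let $C_n^\circ(\mathbf u)$ be the proportion of the $n$ rows that are complete and satisfy $F_j(X_{i,j})\le u_j$ for all $j$. Let $C_n$ be the empirical copula of the complete rows. For large $n$, set
$$\hat A_n^{\rm tail}(\mathbf w)=-t^{-1}\log\{C_n^\circ(e^{-t\mathbf w})/\sqrt p\},\qquad t=\log n-4\log\log n,$$
$$\hat A_n^{\rm rank}(\mathbf w)=-t^{-1}\log C_n(e^{-t\mathbf w}),\qquad t=\tfrac14\log n.$$
Both estimators are truncated to $[1/d,1]$.

Let $\mathcal R_n^{\rm any}(d)=\inf_{\tilde A_n}\sup\mathbb E\|\tilde A_n-A\|_\infty$. Here the margins are known, and the supremum runs over all extreme value copulas and all mechanisms satisfying Assumption A. Define $\mathcal R_n^{\rm MAR}(d)$ in the same way under Assumptions A and B.

**Theorem 2.** *Let $p\in(0,1)$. Then $\mathcal R_n^{\rm MAR}(2)\asymp n^{-1/2}$, and*
$$\mathcal R_n^{\rm MAR}(d)\sim\frac{\log(1/p)}{2\log n}\quad(d\ge3),\qquad\mathcal R_n^{\rm any}(d)\sim\frac{\log(1/p)}{2\log n}\quad(d\ge2).$$
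*Both equivalents are attained by $\hat A_n^{\rm tail}$. With unknown continuous margins and Assumption A alone, the maximal risk of $\hat A_n^{\rm rank}$ is at most $\{4(d+1)+o(1)\}\log(1/p)/\log n$.*

**Remark 2.** In the lower bound for $d\ge3$, only $X_3$ is ever missing, and the error already occurs for the pair $(X_1,X_3)$. This is consistent with Theorem 1, because **MAR** is not inherited by subvectors.

The least favourable models in Theorem 2 vary with $n$. The next result concerns one fixed model.

**Theorem 3.** *Let $d\ge3$, $p\in(0,1)$ and $\mathbf w=\mathbf 1/d$, and let the margins be known. Take any sequence of estimators $\tilde A_n$ and any sequence $\rho_n$ with $\rho_n/\log^2n\to\infty$. There exist an extreme value copula and a mechanism satisfying Assumptions A and B, neither depending on $n$, for which $\rho_n\{\tilde A_n(\mathbf w)-A(\mathbf w)\}$ is not tight. The copula can be chosen so that each $\ell_j$ exists and is continuous on $\{x_j>0\}$.*

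The last condition is the smoothness assumption of Boulin et al. (2022). By (1), the map $A\mapsto\nu$ is bi-Lipschitz, which gives the following.

**Corollary 1.** *The rates in Theorems 1 and 2, and the conclusion of Theorem 3, hold for the madogram. In particular, under Assumptions A, B and C with $p<1$, the madogram has an estimator that is $\sqrt n$-consistent at every model if and only if $d=2$.*

## 3 Conclusions

For a pair of stations, **MCAR** can be replaced by **MAR** with no loss in rate and no model for the gaps. For three or more stations, consistency survives under any mechanism satisfying positivity. Polynomial rates, however, require a further assumption on the copula or on the mechanism.

Theorem 1 uses the GEV form of the margins, and we do not know whether it holds for arbitrary continuous margins. We have not derived a limit distribution for $\hat A_n$, nor an efficient algorithm for computing it. It would also be useful to know how much smoothness restores the rate $\sqrt n$ when $d\ge3$.

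## Appendix A. Proofs

### A.1 Proofs of main results

Until the end of the proof of Theorem 1, $d=2$ and Assumptions A, B and C hold. The patterns $(0,0)$, $(1,0)$ and $(0,1)$ then have conditional probabilities $a_0$, $a_1(x_1)$ and $a_2(x_2)$. With $\bar a_j=\sup a_j$,
$$\pi=1-a_0-a_1-a_2,\qquad1-a_0-\bar a_1-\bar a_2\ge p.\tag{2}$$
Fix $G\in\mathcal G$ and put $\delta=|\vartheta-\theta|$. Let $f_j,g_j$ be the marginal densities of $F,G$. Let $H$ be the law with the copula of $F$ and the margins of $G$.

Constants $K$ depend only on $(p,\Theta)$ and may change from line to line. The constants $K_M$ and $K_{M,\eta}$ may also depend on their indices. The symbol $o_M$ denotes a number depending only on $(M,p,\Theta)$ that tends to zero as $M\to\infty$. Bounds involving these symbols are asserted for $\delta\le\delta_M$, with $\delta_M>0$ small enough. "Bounded with its derivatives" refers to derivatives of order at most five.

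All coordinates are those of $G$, with $y_j=\pm\infty$ outside the support of $G_j$. Put $\rho=e^r$. We have $y_j=r+\lambda_j(\omega)$, where $\lambda_1(\omega)=-\log(1+e^{-\omega})$ and $\lambda_2(\omega)=-\log(1+e^{\omega})$. The change from $(y_1,y_2)$ to $(r,\omega)$ is bi-Lipschitz. Under $G$ and $H$ each $e^{y_j}$ is standard exponential, so under both laws
$$\mathbb P(|r|\vee|\omega|>M)\le Ke^{-M/2}.\tag{3}$$

We often use the following substitution. For bounded measurable $u$,
$$\int u(r+\lambda_j(\omega))\,k(r,\omega)\,dr=\int u(y)\,k(y-\lambda_j(\omega),\omega)\,dy.\tag{4}$$
Thus derivatives in $\omega$ fall on $k$ and never on $u$.

Since $G(\varphi)=\int(\pi+a_0+a_1+a_2)\varphi\,dG$, the population residual is
$$R(\varphi):=G(\varphi)-\mathbb E\,m_{G,\varphi}=\int\pi\varphi\,d(G-F)+\sum_{j=1}^2\int a_jQ_j\varphi\,d(G_j-F_j).\tag{5}$$
Set $\varepsilon=\sup_{\varphi\in\Phi}|R(\varphi)|$. Theorem 1 rests on a deterministic stability inequality.

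**Proposition 1.** $\|A_G-A\|_\infty+\delta\le K\varepsilon$.

We need five lemmas, proved in Section A.2. The first is essentially known; see Ghoudi et al. (1998) for (i) and Garralda Guillem (2000) for the monotonicity behind (ii).

**Lemma 1.** *Let $P$ be $G$ or $H$, and put $\alpha_P(\omega)=A_P(e^{\lambda_1(\omega)},e^{\lambda_2(\omega)})\in[1/2,1]$.*

*(i) Under $P$, the law of $(\rho,\omega)$ is $e^{-\rho\alpha_P(\omega)}\{\nu_0(d\omega)+\rho\,\nu_1(d\omega)\}\,d\rho$, for finite measures $\nu_0,\nu_1\ge0$. In particular, the conditional density of $r$ given $\omega$ is bounded with its derivatives by $K$.*

*(ii) The conditional law of $y_2$ given $y_1=y$ is that of $q(y,U)$, where $U$ is uniform and $q(\cdot,U)$ is $1$-Lipschitz. This law is weakly continuous in $(y,A_P)$. The same holds with the indices exchanged.*

Let $T_j(y)\in[-\infty,\infty]$ be the coordinate $y_j$ of the point $F_j^{-1}(\exp(-e^y))$. Each $T_j$ is nondecreasing, and $(T_1,T_2)$ transports $H$ to $F$. Put $\sigma_j=1-f_j/g_j$ where $g_j>0$.

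**Lemma 2.** *(i) There is a function $b$, depending only on $\Theta$ and integrable under the law of $y_j$, such that $1\wedge|T_j(y)-y|\le\delta\,b(y)$.*

*(ii) There is a bounded nondecreasing $\Omega$, depending only on $\Theta$, with $\Omega(0+)=0$, such that $\int k\,|g_j-f_j|\le\delta\,\Omega(G_j(k)+\delta)$ whenever $0\le k\le1$.*

*(iii) As functions of $y\in[-M,M]$, $T_j(y)-y$ and $\sigma_j$ are bounded with their derivatives by $K_M\delta$.*

*(iv) For small $\delta$, $\delta\le K\sum_j\|g_j-f_j\|_1$.*

**Lemma 3** (changing the margins). *Let $u$ be a measurable function of one coordinate $x_j$, with $|u|\le1$. Let $|\varphi|\le1$, with $\varphi$ $1$-Lipschitz in $(r,\omega)$ and constant outside $B_G$. Then $|\int u\varphi\,d(H-F)|\le K\delta$. If $\varphi$ vanishes on $[-M,M]^2$, the bound improves to $o_M\delta$.*

Let $e_0,\dots,e_3$ be the solutions of
$$(\partial_\rho+\alpha_G(\omega))^2(\partial_\rho+\alpha_H(\omega))^2e=0,\qquad\partial_\rho^ke_i(0)=\mathbb 1_{\{i=k\}}\quad(0\le k\le3).$$
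They are smooth in $(\rho,\alpha_G,\alpha_H)$, and bounded with their derivatives by $Ke^{-\rho/4}$. The *radial transform* of a bounded function $\Psi(r,\omega)$ is
$$\hat\Psi(\omega)=\Big(\int_0^\infty\Psi e_i\,d\rho\Big)_{0\le i\le3}.$$

**Lemma 4** (changing the copula). *If $\|\hat\Psi\|_{BL}\le1$, then $|\int\Psi\,d(G-H)|\le K(\varepsilon+\delta)$. If also $\hat\Psi$ vanishes on $[-M,M]$, the bound improves to $K\varepsilon+o_M\delta$.*

The last lemma provides a smooth nonnegative substitute for $1/\pi$.

**Lemma 5.** *For each $\eta\in(0,1)$ there is a smooth function $\kappa(r,\omega)$ with $0\le\kappa\le K$, whose derivatives of order $i\le5$ are bounded by $K\eta^{-i}$, and which has the following property. If $\Psi$ is supported in $[-M-1,M+1]^2$ and bounded with its derivatives by $K_M$, then*
$$\Big|\int(\kappa\pi-1)\Psi\,dG\Big|\le K_M\eta,\qquad\Big|\int(\kappa\pi-1)\Psi\,d(G-F)\Big|\le K_M\eta(\varepsilon+\delta)+K_{M,\eta}\delta^2.$$

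**Proof of Proposition 1.** *Step 1: small $\delta>0$.* Let $\chi_0:\mathbb R\to[0,1]$ equal one on $[-M,M]$, vanish outside $[-M-1,M+1]$, and be bounded with its derivatives by $K$. Put $\chi=\chi_0(r)\chi_0(\omega)$, with $\chi=0$ outside $B_G$. Put $\psi_j=\sigma_j(\sigma_j^2+\delta^2/M^2)^{-1/2}$ where $g_j>0$, and $\psi_j=0$ elsewhere. Then
$$|\psi_j|\le1,\qquad(|\sigma_j|-\delta/M)_+\le\psi_j\sigma_j\le|\sigma_j|.\tag{6}$$
By Lemma 2(iii), Lemma 5 applies to $\chi\psi_j$ and to $\chi\psi_j\sigma_j/\delta$. We write $\approx$ for equality up to an error bounded by
$$\mathcal E=K_{M,\eta}(\varepsilon+\delta^2)+(K_M\eta+o_M)\delta.$$

We first control the tails. We claim that
$$\int(1-\chi)\psi_j\,d(G-F)\approx0,\qquad\int(1-Q_j\chi)\,|g_j-f_j|\approx0.\tag{7}$$
The second relation follows from (3) and Lemma 2(ii). In the first, Lemma 3 handles $H-F$. For $G-H$, write
$$(1-\chi)\psi_j=\{1-\chi_0(\omega)\}\psi_j+\chi_0(\omega)\{1-\chi_0(r)\}\psi_j.$$
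By (4), the radial transform of the first term has $BL$ norm at most $K$, and it vanishes on $[-M,M]$. That of the second term has $BL$ norm at most $Ke^{-M}$. Lemma 4 gives the claim.

Now take $\varphi=\kappa\chi\psi_1\in K_{M,\eta}\Phi$. By Lemma 5 and (7),
$$\int\pi\varphi\,d(G-F)\approx\int\chi\psi_1\,d(G-F)\approx\int\psi_1\,d(G_1-F_1)\approx\int\chi\psi_1\sigma_1\,dG\approx\int\kappa\pi\chi\psi_1\sigma_1\,dG.$$
The other terms in (5) equal $\int a_j\varphi\,\sigma_j\,dG$, and $R(\varphi)\approx0$. Therefore
$$\int\kappa\chi\psi_1\{(\pi+a_1)\sigma_1+a_2\sigma_2\}\,dG\approx0.$$
By (2), $\pi+a_1\ge p+\bar a_1$. Put $N_j=\int\kappa\chi|\sigma_j|\,dG$. Using (6), and then exchanging the indices, we obtain
$$(p+\bar a_1)N_1\le\bar a_2N_2+\mathcal E,\qquad(p+\bar a_2)N_2\le\bar a_1N_1+\mathcal E.$$
Adding these gives $p(N_1+N_2)\le2\mathcal E$. On the other hand, Lemma 5, (6) and (7) give
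$$N_j\ge\int\kappa\pi\chi\psi_j\sigma_j\,dG\approx\int\chi|\sigma_j|\,dG\approx\|g_j-f_j\|_1.$$
By Lemma 2(iv), $\delta\le K\mathcal E$. Choose $M$ large, then $\eta$ small, then $\delta_0\le\delta_M$ small, so that the terms of $K\mathcal E$ containing $\delta$ sum to at most $\delta/2$ when $\delta\le\delta_0$. It follows that $\delta\le K\varepsilon$ whenever $\delta\le\delta_0$.

*Step 2: $\delta\ge\delta_0$.* As $\delta$ is bounded, it suffices to show that $\varepsilon$ is bounded away from zero. Suppose instead that $\varepsilon\to0$ along a sequence of laws and mechanisms with $\delta\ge\delta_0$. Along a subsequence, the quantities $\theta,\vartheta,a_0,\bar a_1,\bar a_2$ converge, $A$ and $A_G$ converge uniformly, and $a_1,a_2$ converge weak-$*$ in $L^\infty(\mathbb R)$. The limits have versions satisfying (2).

For $\varphi\in C_c^\infty(\mathbb R^2)$, rewrite (5) as
$$R(\varphi)=(1-a_0)(G-F)(\varphi)+\sum_j\int a_j\{\mathbb E_F[\varphi\mid X_j=x]-Q_j\varphi(x)\}f_j(x)\,dx.$$
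By Lemma 1(ii) and Scheffé's lemma, the factors multiplying $a_j$ converge in $L^1(\mathbb R)$. The limiting objects therefore satisfy $R(\varphi)=0$ for all such $\varphi$, that is,
$$(1-a_0)G=\pi F+\sum_ja_j\frac{f_j}{g_j}\,G\quad\text{on }B_G.$$
Since $1-a_0=\int\pi\,dF+\sum_j\int a_j\,dF_j$, comparing total masses gives $F(B_G)=1$. Hence $F$ has a density $\gamma\le1/p$ with respect to $G$, and $\gamma_j:=\mathbb E_G[\gamma\mid X_j]=f_j/g_j$. The identity becomes $\pi(\gamma-1)+\sum_ja_j(\gamma_j-1)=0$. Multiplying by $\gamma-1$ and integrating,
$$\int\pi(\gamma-1)^2dG+\sum_j\int a_j(\gamma_j-1)^2dG=0.$$
So $F=G$, which contradicts $\delta\ge\delta_0$.

*Step 3: the copula.* Let $\Psi$ be the indicator of
$$\{y_1\ge c_1,\ y_2\ge c_2\}=\{r\ge\max_j(c_j-\lambda_j(\omega))\}.$$
Then $\|\hat\Psi\|_{BL}\le K$, uniformly in $(c_1,c_2)$. By Lemma 4 and the first two steps, the copulas of $G$ and $F$ differ by at most $K\varepsilon$. We conclude using $A(\mathbf w)=-\log C(e^{-\mathbf w})$ and $C(e^{-\mathbf w})\ge e^{-1}$. ∎

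**Proof of Theorem 1.** The sets $\mathcal G$ and $\Phi_L$ are compact, and $D_n$ is continuous by Lemma 1(ii). So a measurable minimiser exists.

Take $\chi$ as above with $M=L-1$. For $\varphi\in\Phi$ we have $\chi\varphi\in K\Phi_L$, and
$$|R((1-\chi)\varphi)|\le G(1-\chi)+1-\mathbb E\,m_{G,\chi}=2G(1-\chi)+R(\chi).$$
With (3), this gives $\varepsilon\le K\sup_{\Phi_L}|R|+Kn^{-1/2}$. Let $\mathbb P_n$ be the empirical measure. Let $Z_n(t)$ be the supremum of $|(\mathbb P_n-\mathbb P)m_{G,\varphi}|$ over $\varphi\in\Phi_L$ and over $G$ with $\delta\le t$. Proposition 1 yields, for all $G$ simultaneously,
$$\|A_G-A\|_\infty+\delta\le K_1\{D_n(G)+Z_n(\delta)+n^{-1/2}\}.\tag{8}$$

We next bound $Z_n(t)$. On each unit square with corner $(k,l)\in\mathbb Z^2$, the function $\varphi$ is a signed mixture of indicators of subrectangles, of total mass at most $4$. By Lemma 1(ii), $Q_j\varphi$ is $K$-Lipschitz in $y_j$, so it has a similar representation on unit intervals. It vanishes for $|y_j|>2L+1$. In total $O(L^2)$ cells occur.

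As $\vartheta$ and the rectangles or intervals vary, the corresponding events form a family definable in the real exponential field. They therefore form a VC class (Wilkie, 1996; Laskowski, 1992). By (3) and Lemma 2(i), when $\delta\le t$, an event attached to a cell at distance $k$ from the origin has probability at most $K(e^{-k/2}+t)$.

For a VC class of events of probability at most $v\in[1/n,1]$, Proposition 2.1 of Giné and Guillou (2001) gives
$$\mathbb E\sup|\mathbb P_n-\mathbb P|\le K\Big\{\sqrt{v\log(e/v)/n}+\log(e/v)/n\Big\}\le Kv^{1/4}n^{-1/2}.$$
Summing over cells, and adding $n^{-1/2}$ for the empty rows,
$$\mathbb EZ_n(t)\le Kn^{-1/2}\{1+L^2(t\wedge1+1/n)^{1/4}\}.\tag{9}$$

By (9) and the bounded differences inequality, the event $K_1\{Z_n(\infty)+n^{-1/2}\}\le n^{-1/4}/2$ fails with probability at most $Ke^{-\sqrt n/K}$. On this event, if $\delta>n^{-1/4}$, the last two terms of (8) are absorbed by its left side. If $\delta\le n^{-1/4}$, we use $Z_n(\delta)\le Z_n(n^{-1/4})$ and (9). As the left side of (8) is bounded, we obtain
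$$\|A_G-A\|_\infty+\delta\le KD_n(G)+W_n\quad\text{for all }G\in\mathcal G,\qquad\mathbb EW_n\le Kn^{-1/2}.\tag{10}$$

Finally, $R=0$ when $G=F$. The argument for (9), now in fixed coordinates, gives $\mathbb ED_n(F)\le K_0n^{-1/2}$ with $K_0$ universal. Bounded differences give $\mathbb P(\sqrt nD_n(F)>K_0+x)\le e^{-x^2/2}$. All assertions follow from (10) and $\min_GD_n(G)\le D_n(F)$. ∎

The remaining two proofs use their own notation. We work with the standard exponential variables $E_j=-\log F_j(X_j)$, whose joint survival function is $e^{-\ell}$. Both proofs adapt the device of Robins and Ritov (1997), which hides information in a rough function of an observed variable.

**Proof of Theorem 2.** *Step 1: upper bounds.* Assumption A gives
$$pe^{-\ell(\mathbf x)}\le\mathbb EC_n^\circ(e^{-\mathbf x})\le e^{-\ell(\mathbf x)}.$$
Take $t=\log n-4\log\log n$ and a grid of mesh $1/\log n$ in $\{\mathbf x\ge0:\sum_jx_j\le t+1\}$. It has $O(\log^{2d}n)$ points. At each of them, $nC_n^\circ(e^{-\mathbf x})$ is binomial with mean at least $(p/e)\log^4n$. By Chernoff's bound, with probability $1-o(1/n)$ all these counts are within a factor $1\pm1/\log n$ of their means.

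Now $C_n^\circ$ is monotone and $\ell$ is $1$-Lipschitz in each coordinate. On that event, uniformly in $\mathbf w$,
$$\log p-o(1)\le\log C_n^\circ(e^{-t\mathbf w})+tA(\mathbf w)\le o(1).$$
So $\hat A_n^{\rm tail}$ has risk at most $\{\frac12\log(1/p)+o(1)\}/\log n$.

The law of $\mathbf X$ given $\mathbf I=\mathbf 1$ has a density in $[p,1/p]$ with respect to $F$, and the same is true of its margins. Its copula $C^c$ therefore satisfies $|\log C^c-\log C|\le(d+1)\log(1/p)$. With probability $1-o(1/n)$ we have $\|C_n-C^c\|_\infty\le n^{-1/3}$, by the multivariate Dvoretzky–Kiefer–Wolfowitz inequality. For $t=\frac14\log n$ we have $C^c(e^{-t\mathbf w})\ge p^{d+1}n^{-1/4}$, so the sampling error is relatively negligible. This proves the bound for $\hat A_n^{\rm rank}$.

*Step 2: two indistinguishable bivariate models.* Let $Z\ge2$ have density $v$, and put $\mu=\mathbb E(1/Z)\le1/2$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, marked by independent copies $Z_k$ of $Z$. With an independent standard exponential $E'$, set
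$$S=\Gamma_1,\qquad T=\min_k\Gamma_kZ_k\wedge\frac{E'}{1-\mu}.$$
This pair has standard exponential margins and survival function $e^{-\ell}$, where $\ell$ is homogeneous and
$$\ell(1,z)=1+\Lambda(z),\qquad\Lambda(z)=\mathbb E(z/Z-1)_++(1-\mu)z.$$
Observe $S$ always, and observe $T$ with probability $\varpi(S,Z_1)$. Conditioning on the first point gives
$$\mathbb P(T>zs,\ T\text{ observed}\mid S=s)=e^{-s\Lambda(z)}\int_z^\infty\varpi(s,\zeta)v(\zeta)\,d\zeta,\qquad z\ge0.\tag{11}$$

Fix $\gamma\in(0,1)$ so small that $\lambda:=\log(1/p)+2\log(1-\gamma)>0$, and let $z_0=3/\gamma$. Choose $\Delta\in C_c^\infty(2,\infty)$ with $0\le\Delta(z)\le z$ and $\Delta(z_0)=z_0$. Put
$$t=\log n+\log\log n,\qquad\epsilon=\lambda/t,\qquad\beta=\lambda\|\Delta'\|_\infty/\gamma.$$
On $[2,\infty)$ define
$$v_0(z)=\beta e^{-\beta(z-2)},\qquad v_1(z)=v_0(z)+\epsilon z\Delta''(z).$$
Since $\int z\Delta''=\int\Delta''=0$, for large $n$ the function $v_1$ is a density with the same $\mu$ as $v_0$. Moreover $\Lambda_1=\Lambda_0+\epsilon\Delta$. At $\mathbf w=(1,z_0)/(1+z_0)$, the two Pickands functions thus differ by at least $(1-\gamma)\epsilon$.

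Let $m(s,z)=\lambda\wedge\{\epsilon(s\wedge t)\Delta(z)\}$, and take
$$\varpi_0=(1-\gamma)e^{-m}(1+\partial_zm/\beta),\qquad\varpi_1=(1-\gamma)v_0/v_1.$$
As $|\partial_zm|\le\gamma\beta$, we have $p=(1-\gamma)^2e^{-\lambda}\le\varpi_0\le1$. Also $\varpi_1\to1-\gamma\in(p,1)$ uniformly. So both models satisfy Assumption A for large $n$.

With $V_0(z)=\int_z^\infty v_0$, the right side of (11) equals
$$(1-\gamma)V_0\,e^{-s\Lambda_0-m}\ \text{ in model }0,\qquad(1-\gamma)V_0\,e^{-s\Lambda_0-\epsilon s\Delta}\ \text{ in model }1.$$
These agree when $s\le t$ and $sz\le t$, including $z=0$. The laws of one observed row are therefore within $2e^{-t}=o(1/n)$ in total variation. Le Cam's two-point bound gives
$$\mathcal R_n^{\rm any}(2)\ge\{1-o(1)\}\frac{(1-\gamma)\lambda}{2\log n}.\tag{12}$$

*Step 3: embedding into **MAR** models.* Fix $n$ and $i\in\{0,1\}$, and let $N$ be large. Draw a table $z_1,\dots,z_N$ independently from $v_i$, and put $\mu_N=N^{-1}\sum_j1/z_j$. Choose distinct constants $c_1,\dots,c_N\in[1-1/N,1+1/N]$ with $N^{-1}\sum_j1/c_j=1$. Give the Poisson points independent uniform labels $J_k\in\{1,\dots,N\}$, and set
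$$E_1=\Gamma_1,\qquad E_2=\min_k\Gamma_kc_{J_k},\qquad E_3=\min_k\Gamma_kz_{J_k}\wedge\frac{E'}{1-\mu_N}.$$
For each table, this defines a trivariate extreme value law with standard exponential margins. Observe $E_1$ and $E_2$ always. Observe $E_3$ with probability $\varpi_i(E_1,z_j)$ if $E_2/E_1=c_j$ for some $j$, and with probability one otherwise. Assumptions A and B hold.

Let $N\to\infty$ and consider $n$ rows sharing one random table. With probability tending to one, $E_2=\Gamma_1c_{J_1}$ in every row. Only points with $\Gamma_k\le\Gamma_1z_{J_1}$ affect $E_3$, and their number is tight. For any fixed $k_0$, the labels of the first $k_0$ points of all rows are distinct with probability tending to one. Given distinct labels, their table entries are independent draws from $v_i$. Finally, $\mu_N\to\mu$.

Hence the sample law, averaged over the table, is within $o(1)$ in total variation of the following law: draw $n$ rows from bivariate model $i$, and add to each the coordinate $Sc_J$, with $J$ an independent uniform label. This randomisation does not depend on $i$. By the law of large numbers, the Pickands function at $(w_1,0,w_2)$ converges in probability to that of model $i$ at $\mathbf w$.

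The two-point bound, applied to the two mixtures, now gives (12) for $\mathcal R_n^{\rm MAR}(3)$. For $d>3$, append independent coordinates that are always observed. Letting $\gamma\to0$ and using $\mathcal R_n^{\rm MAR}\le\mathcal R_n^{\rm any}$ proves both equivalents.

*Step 4: $d=2$ under **MAR**.* The upper bound is Theorem 1, applied after transformation to Gumbel margins. For the lower bound, take $v_0,v_1$ with $\epsilon=n^{-1/2}$ and complete data. Given $S=s$, the ratio $T/S$ has density $e^{-s\Lambda}(v+s\Lambda'V)$, where $V(z)=\int_z^\infty v$. The likelihood ratio is $e^{-\epsilon s\Delta}\{1+O(\epsilon)\}$. The $\chi^2$ divergence is thus $O(1/n)$, and the two-point bound applies. ∎

**Proof of Theorem 3.** Appending independent observed coordinates reduces the problem to $d=3$.

*Step 1: a complete space of models.* Let $h$ range over the densities on $[0,1]^2$ whose first margin is uniform. With $\mu_h=\iint yh(u,y)\,du\,dy<1$, put
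$$\ell^h(\mathbf x)=\iint\max(x_1/2,\,x_2u,\,x_3y)\,h(u,y)\,du\,dy+\frac{x_1+x_2}2+(1-\mu_h)x_3.$$
This is a stable tail dependence function; let $A^h$ be its Pickands function. It has the stated differentiability, because ties with the $j$th term of the maximum have probability zero when $x_j>0$.

The law of $(E_1,E_2)$ does not depend on $h$. Observe this pair always, and observe $E_3$ with probability $\pi(E_1,E_2)\in[p,1]$. The pairs $(h,\pi)$ form a complete metric space under the distance
$$\|h-h'\|_1+\mathbb E|\pi-\pi'|(E_1,E_2).$$

The vector $\mathbf E$ can be generated as in the previous proof, from Poisson points with marks of density $h$ and three independent exponential variables. Only the finitely many points below the largest of these three variables matter. Coupling the marks shows that the observed law is continuous in $(h,\pi)$ for total variation. As $A^h$ is also continuous in $h$, the sets
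$$\mathcal C_m=\big\{(h,\pi):\mathbb P(\rho_n|\tilde A_n(\mathbf w)-A^h(\mathbf w)|>m)\le1/4\ \text{ for all }n\big\},\qquad m\in\mathbb N,$$
are closed. If the theorem fails, they cover the space. By Baire's theorem, some $\mathcal C_m$ then contains a ball. We may take its centre $(h_0,\pi_0)$ with $h_0$ smooth and positive on $[0,1]^2$, and with $\pi_0$ valued in a compact subinterval of $(p,1)$.

*Step 2: a smooth alternative.* From now on put $u=x_1/(2x_2)$ and $y=x_1/(2x_3)$, and extend $h$ by zero. Differentiation gives
$$\ell^h_1=\frac12+\frac12\int_0^u\!\!\int_0^yh,\qquad-\ell^h_{12}=\frac{x_1}{4x_2^2}\int_0^yh(u,\cdot).\tag{13}$$
For piecewise smooth $h$, the density of $\mathbf E$ is $f_h=-\partial_3D_h$, where $D_h=e^{-\ell^h}(\ell^h_1\ell^h_2-\ell^h_{12})$. Equivalently,
$$f_h=-\partial_3(e^{-\ell^h}\ell^h_1\ell^h_2)+\mathcal T_h[h(u,\cdot)],\qquad\mathcal T_h[k]=-\partial_3\Big\{e^{-\ell^h}\frac{x_1}{4x_2^2}\int_0^yk\Big\}.\tag{14}$$

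Let $\Delta$ be smooth and homogeneous of order one, with $\Delta(\mathbf 1)=1$, and vanishing unless $(u,y)\in[1/4,3/4]^2$. Then $\partial_1\Delta$ is a function of $(u,y)$. Put
$$t=2\log n,\qquad\epsilon=c/t^2,\qquad h_1=h_0+2\epsilon\,\partial_u\partial_y(\partial_1\Delta),$$
with $c>0$ chosen below. For large $n$, $h_1$ is a density with the same margins as $h_0$, and $(h_1,\pi_0)$ lies in the ball. By (13), $\ell^{h_1}-\ell^{h_0}-\epsilon\Delta$ does not depend on $x_1$. It vanishes for large $x_1$, so $\ell^{h_1}=\ell^{h_0}+\epsilon\Delta$. In particular $A^{h_1}(\mathbf w)-A^{h_0}(\mathbf w)=\epsilon/3$.

Define $\Xi$ by
$$D_{h_1}-D_{h_0}=e^{-\ell^{h_0}}\frac{x_1}{4x_2^2}\,\Xi(x_1,x_2,y).$$
It is smooth and vanishes unless $(u,y)\in[1/4,3/4]^2$, where the three coordinates are comparable. By homogeneity, $|\partial_y\Xi|\le K\epsilon(1+x_1)^2$ when $\epsilon x_1\le1$, with $K$ depending on $h_0$ and $\Delta$. Thus $k=\mathbb 1_{\{x_1\le t\}}\partial_y\Xi$ satisfies
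$$|k|\le Kc,\qquad\int_0^1k\,dy=0,\qquad f_{h_1}=f_{h_0}+\mathcal T_{h_0}[k]\ \text{ for }x_1\le t.\tag{15}$$

*Step 3: a mixture imitating the alternative.* Divide the range $[0,1]$ of $y$ into $J$ equal intervals $\mathcal J_j$. Let $k_j(x_1,x_2)$ be the average of $k$ over $\mathcal J_j$. Divide the range $[0,1]$ of $u$ into $N$ equal cells, and give the cells independent uniform labels $j(u)\in\{1,\dots,J\}$. Set
$$h=h_0+\lambda\{J\mathbb 1_{\mathcal J_{j(u)}}(y)-1\},\qquad\pi=\pi_0\{1+k_{j(u)}/\lambda\},$$
with $\pi=\pi_0$ for $u>1$. Choose $\lambda>0$ small, and then $c$ small, independently of $n,J,N$. Then every such pair $(h,\pi)$ belongs to the ball.

Fix $n$ and $J$, and let $N\to\infty$. At almost every $\mathbf x$, each of $\ell^h$, $\ell^h_j$, $\ell^h_{13}$ and $\ell^h_{23}$ depends on $h$ through an integral across the cells. By the law of large numbers, each converges in probability to its value at $h_0$. The only other dependence on the labels in (14) is the linear one through $h(u,\cdot)$.

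For almost every sample, the values of $u$ are distinct, so they eventually lie in different cells and have independent labels. By bounded convergence, the mixture likelihood converges to a product of $n$ one-row averages. Since $\sum_jk_j=0$, the average of $1-\pi$ is $1-\pi_0$. For a complete row, the limiting average of $\pi f_h$ is
$$\pi_0\Big\{f_{h_0}+\mathcal T_{h_0}\Big[\sum_jk_j\mathbb 1_{\mathcal J_j}\Big]\Big\}.$$
As $J\to\infty$, this converges to $\pi_0f_{h_1}$ on $\{x_1\le t\}$, by (15). All $n$ rows satisfy $E_1\le t$ with probability at least $1-1/n$. Apply Fatou's lemma to the minimum of the two likelihoods. For $J$ and then $N$ large enough, the mixture and the sample law of $(h_1,\pi_0)$ are within $2/n$ in total variation.

Take $n>4$ so large that $\epsilon/3>3m/\rho_n$, and consider the event $\{|\tilde A_n(\mathbf w)-A^{h_1}(\mathbf w)|\le m/\rho_n\}$. It has probability at least $3/4$ under $(h_1,\pi_0)$. Since $A^h(\mathbf w)\to A^{h_0}(\mathbf w)$ in probability as $N\to\infty$, it has probability at most $1/4+o(1)$ under the mixture. This contradicts the total variation bound. ∎

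### A.2 Proofs of auxiliary results

We return to the notation of the proof of Theorem 1.

**Proof of Lemma 1.** Let $\ell$ be the stable tail dependence function of $P$. The pair $(s,t)=(e^{y_1},e^{y_2})$ has survival function $e^{-\ell}$. Its law is the distributional derivative $e^{-\ell}(\ell_1\ell_2-\ell_{12})$. Write $(s,t)=\rho(w,1-w)$, so that $ds\,dt=\rho\,d\rho\,dw$. Homogeneity gives (i), with $\nu_1=\ell_1\ell_2\,dw$ and $\nu_0=w(1-w)A_P''(dw)$. Given $\omega$, the variable $\rho$ is thus a mixture of gamma laws of shapes $1$ and $2$, with rate in $[1/2,1]$.

The conditional survival function of $t$ given $s$ is $\ell_1(s,t)e^{s-\ell(s,t)}$, with $\ell_1$ the left derivative. It is nondecreasing in $s$, by convexity and $\ell_1\le1$. It is nonincreasing along rays, by homogeneity and $\ell\ge s$. The conditional quantiles of $y_2$ therefore satisfy
$$q(y,U)\le q(y+z,U)\le q(y,U)+z,\qquad z\ge0.$$
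Weak continuity follows, because derivatives of convergent convex functions converge wherever the limit is differentiable. ∎

**Proof of Lemma 2.** For the parameter $(\mu,\tau,\xi)$, the point with coordinate $y$ and the density at that point are
$$x(y)=\mu-\tau\int_0^ye^{-\xi v}dv,\qquad f=\tau^{-1}\exp\{(1+\xi)y-e^y\}.$$
Smoothness of these formulas gives (iii). Differentiate in the parameter at fixed $x$. Both $|\nabla y|$ and $|\nabla\log f|$ are at most
$$b(y)=K(1+y^2)(e^{-c_0y}+e^{c_1y}),$$
where $c_0\in(0,1)$ and $c_1>0$ depend only on $\Theta$. This function is integrable against $e^{y-e^y}dy$, and it changes by a bounded factor over unit distances. Integrating along the segment from $\theta_j$ to $\vartheta_j$, until $y$ has moved by one, gives (i) after enlarging $b$.

Since $\xi>-1$, the density vanishes continuously at the endpoints of its support. Let $F^z$ and $y^z$, $z\in[0,1]$, be the laws and coordinates along the segment. Then
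$$\int k\,|g_j-f_j|\le\delta\int_0^1\!\!\int k\,b(y^z)\,dF^z\,dz.$$
Taking $k=1$ on subsegments shows that $F^z(k)\le G_j(k)+K\delta$ for all $0\le k\le1$. Under $F^z$, the variable $b(y^z)$ has a fixed integrable law. This gives (ii).

Finally, $x(0)=\mu$ and $\{x(-1)-x(0)\}/\{x(0)-x(1)\}=e^\xi$. The parameter is thus a smooth function of three quantiles, at which the density is bounded below. This gives (iv). ∎

**Proof of Lemma 3.** Take $j=1$. Let $(Y_1,Y_2)=(Y_1,q(Y_1,U))$ have law $H$. Then $Y_j'=T_j(Y_j)$ are the coordinates of a vector with law $F$. By Lemma 2(i),
$$V:=1\wedge(|Y_1'-Y_1|+|Y_2'-Y_2|)\le\delta\{b(Y_1)+b(Y_2)\}.$$
Regard $\varphi$ as a function of $(y_1,y_2)$. By Lemma 1(ii), replacing $Y_2'$ by $q(Y_1',U)$ changes $\varphi(Y_1',Y_2')$ by at most $KV$. If $Y_1'$ is infinite, $\varphi$ keeps its constant value. With $k(y)=\mathbb E\varphi(y,q(y,U))$, we obtain
$$\Big|\int u\varphi\,d(H-F)\Big|\le K\,\mathbb EV+\int|k|\,|g_1-f_1|\le K\delta.$$

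Suppose now that $\varphi$ vanishes on $[-M,M]^2$. The replacement matters only if $V=1$, or if $(Y_1,Y_2)$ satisfies $|r|\vee|\omega|>M-K$. This event has probability at most $K(\delta+e^{-M/2})$. By integrability of $b$, its contribution is $o_M\delta$. Also $G_1(|k|)\le Ke^{-M/2}$, so the last integral is $o_M\delta$ by Lemma 2(ii). ∎

**Proof of Lemma 4.** Fix a nonzero smooth $\zeta(r)\ge0$ with compact support, and put $\Sigma_{ik}(\omega)=\int\pi\zeta e_ie_k\,d\rho$. The $e_i$ are linearly independent on every interval. Since $\pi\ge p$ and $(\alpha_G,\alpha_H)$ ranges in a compact set, $\|\Sigma^{-1}\|\le K$. The functions $\alpha_G,\alpha_H$ are Lipschitz, so (2) and (4) show that $\Sigma$ is $K$-Lipschitz. Consequently
$$\varphi=\zeta\sum_{k=0}^3(\Sigma^{-1}\hat\Psi)_k\,e_k$$
belongs to $K\Phi$, and $\pi\varphi$ has the same radial transform as $\Psi$.

The radial profiles of $G$ and $H$ in Lemma 1(i) are linear combinations of the $e_i$. Therefore, by (5),
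$$\int\Psi\,d(G-H)=\int\pi\varphi\,d(G-H)=R(\varphi)-\int\pi\varphi\,d(H-F)-\sum_j\int a_jQ_j\varphi\,d(G_j-F_j).$$
We have $|R(\varphi)|\le K\varepsilon$. The other terms are bounded by $K\delta$, by (2), Lemma 3 and Lemma 2(ii). If $\hat\Psi$ vanishes on $[-M,M]$, then $\varphi$ vanishes for $|\omega|\le M$. The same lemmas and (3) then bound these terms by $o_M\delta$. ∎

**Proof of Lemma 5.** *Construction.* Fix smooth probability densities $\zeta_-$ and $\zeta_+$, with compact supports in $(0,1/3)$ and $(2/3,1)$. On a block $[l\eta,(l+1)\eta]$, $l\in\mathbb Z$, write $r=(l+z)\eta$ and put
$$m_\pm(\omega)=\int_0^1\pi\zeta_\pm\,dz\ge p,\qquad z_\pm(\omega)=\frac1{m_\pm}\int_0^1z\,\pi\zeta_\pm\,dz.$$
Then $z_-\le1/3$ and $z_+\ge2/3$. On this block define
$$\kappa=\frac{z_+-1/2}{z_+-z_-}\,\frac{\zeta_-(z)}{m_-}+\frac{1/2-z_-}{z_+-z_-}\,\frac{\zeta_+(z)}{m_+}.$$
The stated bounds on $\kappa$ follow from (2) and (4). For every $\omega$, the function $h=\kappa\pi-1$ is orthogonal to affine functions of $r$ on each block.

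*A one-dimensional bound.* For $k$ supported in $[-M-3,M+3]$, let $\Lambda_k(\omega)=\int h(r,\omega)k(r)\,dr$. We claim that
$$|\Lambda_k|+|\Lambda_k'|\le K_M\eta\,\|k\|_{C^2}.\tag{16}$$
Take $\|k\|_{C^2}=1$. On each block we may replace $k$ by its first-order Taylor remainder $\tilde k$, for which $|\tilde k|\le\eta^2$ and $|\tilde k'|\le\eta$. The block contributes $\int\pi\kappa\tilde k-\int\tilde k=O(\eta^3)$. The second integral does not depend on $\omega$. In the first, $\kappa\tilde k$ vanishes near the ends of the block and has gradient $O(\eta)$. By (2) and (4), the derivative of this integral in $\omega$ is $O(\eta^2)$. Summing over $O(M/\eta)$ blocks proves (16).

The first assertion of the lemma follows from (16) and Lemma 1(i), by conditioning on $\omega$. Next, $\omega\mapsto\Psi e_ie^r$ is $K_M$-Lipschitz as a map into $C^2$ functions of $r$. By (16), the radial transform of $h\Psi$ has $BL$ norm at most $K_M\eta$. Lemma 4 gives
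$$\Big|\int h\Psi\,d(G-H)\Big|\le K_M\eta(\varepsilon+\delta).$$

*The term $H-F$.* Condition on $\omega=\omega_0$ under $H$. The conditional mean of $h\Psi$ is $\Lambda_{k_0}(\omega_0)$, where $k_0$ is $\Psi(\cdot,\omega_0)$ times the conditional density of $r$.

Now apply $(T_1,T_2)$. By monotonicity and Lemma 2(iii), only points of $[-M-2,M+2]^2$ can be sent into the support of $\Psi$. Near this square, the map differs from the identity by at most $K_M\delta$, with its derivatives. Parametrise the image of the line $\omega=\omega_0$ by its first coordinate. The conditional mean after transport is then $J(1)$, where
$$J(z)=\int h(r,\omega_0+zv(r))\,k_1(r)\,dr,\qquad\|v\|_{C^3}+\|k_1-k_0\|_{C^3}\le K_M\delta.$$

By (2), $h$ is a sum of terms $a(r+\lambda(\omega))f(r,\omega)$, with $a$ bounded and measurable and $\lambda,f$ smooth. In each term substitute $y=r+\lambda(\omega_0+zv(r))$. Then $a$ no longer depends on $z$, and each derivative in $z$ produces a factor $O(\delta)$. Hence $|J''|\le K_{M,\eta}\delta^2$ on $[0,1]$. The contribution of such a term to $J'(0)$ is
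$$\int a(r+\lambda(\omega_0))\,\{vk_1\,\partial_\omega f-\lambda'(\omega_0)\,\partial_r(fvk_1)\}\,dr.$$
Comparison with (4) shows that $J'(0)=\Lambda'_{vk_1}(\omega_0)$. Taylor's formula and (16) give
$$|J(1)-\Lambda_{k_0}(\omega_0)|\le|\Lambda_{k_1-k_0}(\omega_0)|+|\Lambda'_{vk_1}(\omega_0)|+K_{M,\eta}\delta^2\le K_M\eta\delta+K_{M,\eta}\delta^2.$$
Integrating over $\omega_0$ completes the proof. ∎
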